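# Simultaneous Truncation of the Element-Based Tensor SVD: Order Three Versus Higher Orders

Claude

*Autonomous unpublished manuscript*

***Abstract*—The element-based tensor singular value decomposition (elt-SVD) gives a $d$th-order tensor $d$ ranks, and each can be reduced optimally by truncation. We ask whether a tensor that is nearly low-rank in each mode separately is close to one tensor that is low-rank in all modes. For real orthogonal transforms, the answer depends on the order. For $d=3$, single-mode rank-$r$ errors of at most $\delta$ yield a simultaneous error of at most $\sqrt{19}\,\delta+\eta\|\mathcal X\|_F$, at a larger rank that depends only on $r$ and $\eta$. For every $d\ge4$, no size-independent guarantee of this kind exists. We construct large tensors of rank $(1,q,1,\ldots,1)$ whose trailing singular values are arbitrarily small, yet whose best rank-$R$ approximation retains essentially only the fraction $R/q$ of the energy. We also show that, for side length $n$ and fixed relative single-mode error $\varepsilon$, retaining a constant fraction of the energy can require rank $\exp(\Omega(\varepsilon\sqrt{\log n}))$. For suitably chosen side lengths, both obstructions persist, with weaker exponents, when the approximation may choose its own orthogonal transforms.**

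***Index Terms*—High-order tensor, element-based tensor SVD, tensor-element rank, low-rank approximation, learned transform.**

## I. Introduction

Tensor models of videos, light fields, and traffic data rest on an empirical observation: after a suitable transform, most singular values are small. A low-rank model treats these values as zero. For matrices, the Eckart–Young theorem justifies this step, since the error equals the energy of the discarded values.

Liu et al. [1] introduced the element-based tensor SVD (elt-SVD). It attaches $d$ decompositions to a $d$th-order tensor, one for each cyclically adjacent pair of modes, all computed from the same transformed array. The tensor-element rank lists the resulting $d$ ranks, and the multi-mode element-based tensor nuclear norm (METNN) averages the $d$ nuclear norms. The completion algorithm of [1] also learns the transforms.

Each of the $d$ decompositions can be truncated optimally. However, truncating one mode may increase the rank in the next. This leaves a basic question:

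*If a tensor is nearly low-rank in every mode, is it near a tensor of low tensor-element rank?*

We allow the approximation to have a larger rank, provided that this rank does not depend on the size of the tensor. For real orthogonal transforms, we settle the question in every order. There are three contributions.

1) For third-order tensors the answer is yes, up to an arbitrarily small additional relative error. No incoherence or bound on the entries is needed (Theorem 1).
2) For every order $d\ge4$ the answer is no. In sufficiently large tensors, arbitrarily small singular values can be as costly to remove as the leading one (Theorem 2). The rank required can grow faster than every power of $\log n$ (Theorem 3).
3) Learning the transforms does not restore the guarantee. For suitably chosen side lengths, we give examples that resist all orthogonal and semi-orthogonal transforms (Theorem 4).

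Section II reviews related work, and Section III fixes notation. Sections IV and V treat third-order and higher-order tensors. Section VI discusses the scope of the results, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

The closest results fall into two groups: truncation guarantees and local-to-global theorems.

- Kilmer and Martin [2] and Kilmer et al. [3] proved that t-SVD truncation is optimal in one orientation, and Mor [4] characterized the transforms with this property. Simultaneous truncation of several ranks is quasi-optimal for the Tucker [5], hierarchical Tucker [6], and tensor-train [7] formats. Wang and Yang [8] gave a similar bound for their Hot-SVD. These arguments rely on commuting or nested projections. That structure is absent when slices are constrained in several orientations, as in [1], [9], [10].
- Chernikov and Towsner [11] and Gishboliner et al. [12] showed that a hypergraph with simple two-dimensional slices has a homogeneous partition of bounded size. The proof in [12], like ours for Theorem 1, samples and then pays one exponential for a common refinement. These results concern 0/1 arrays and measure error against the total number of entries, so they give no relative-error guarantee for sparse arrays. A related local-to-global question arises for products of fixed linear codes in the Hamming metric, where both positive [13] and negative [14] results are known.

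To our knowledge, no earlier work answers the question above. We borrow several standard tools: leverage-score sampling [15], coordination of samples through shared randomness [16], the exchange argument behind the sampling lemma of [17], and the set-disjointness distribution of Babai et al. [18].

## III. Notations and Preliminaries

Table I lists the notation. All tensors are real, $d\ge3$, and mode $d+1$ means mode 1.

**TABLE I. Notations**

| Notation | Meaning |
|---|---|
| $[s]$ | The set $\{1,\ldots,s\}$ |
| $x_S$, $x_{-S}$ | Coordinates of $x$ inside and outside $S$ |
| $\times_k$ | Mode-$k$ tensor-matrix product |
| $\sigma_i(\boldsymbol M)$ | The $i$th largest singular value |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | Spectral (or Euclidean), Frobenius, and nuclear norms |

A *$k$-slice* of an array is a matrix obtained by fixing all indices except those of modes $k$ and $k+1$. Given orthogonal matrices $\boldsymbol T_k$, write
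$$\Phi(\mathcal X)=\mathcal X\times_1\boldsymbol T_1^\top\cdots\times_d\boldsymbol T_d^\top .$$
This map is an isometry.

*Definition 1 (Tensor-element rank and METNN [1]):* Let $\operatorname{rank}_k(\mathcal X)$ be the largest rank of a $k$-slice of $\Phi(\mathcal X)$. The tensor-element rank is the vector of these $d$ numbers. The METNN is
$$\|\mathcal X\|_{\rm METNN}=\frac1d\sum_{k=1}^d\ \sum_{k\text{-slices }\boldsymbol M\text{ of }\Phi(\mathcal X)}\|\boldsymbol M\|_* .$$
We write $\mathbb V_\Phi(R)$ for the set of tensors with $\operatorname{rank}_k\le R$ for every $k$.

*Definition 2 (Single-mode error):* Let $\delta_k(\mathcal X,r)$ be the Frobenius distance from $\mathcal X$ to the tensors with $\operatorname{rank}_k\le r$, and let $\delta(\mathcal X,r)=\max_k\delta_k(\mathcal X,r)$.

By the Eckart–Young theorem, $\delta_k(\mathcal X,r)$ is attained by truncating the mode-$k$ elt-SVD, that is, by keeping $r$ singular values in each $k$-slice of $\Phi(\mathcal X)$.

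*Definition 3 (Retained energy):* For $\mathcal X\ne0$, let
$$e_\Phi(\mathcal X,R)=1-\min_{\mathcal Y\in\mathbb V_\Phi(R)}\frac{\|\mathcal X-\mathcal Y\|_F^2}{\|\mathcal X\|_F^2}=\max_{0\ne\mathcal Y\in\mathbb V_\Phi(R)}\frac{\langle\mathcal X,\mathcal Y\rangle^2}{\|\mathcal X\|_F^2\|\mathcal Y\|_F^2}.$$
The two expressions agree because $\mathbb V_\Phi(R)$ is closed under scaling. Let $e^*(\mathcal X,R)$ be the supremum of $e_\Psi(\mathcal X,R)$ over all orthogonal transforms $\Psi$ of the same form as $\Phi$.

*Remark 1:* The quantity $e^*$ also covers the semi-orthogonal transforms used for METNN$^+$ in [1]. Complete each transform to an orthogonal matrix and pad the core with zeros. No slice rank increases.

## IV. Simultaneous Truncation of Third-Order Tensors

For third-order tensors, the three single-mode errors control the simultaneous error.

*Theorem 1:* For every integer $r\ge1$ and every $0<\eta\le1$, there is an integer
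$$R=\exp\!\big(O(r^2\eta^{-6}\log(2r/\eta))\big)$$
with the following property. For all $n_1,n_2,n_3$, every orthogonal $\Phi$, and every $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, some $\mathcal Y\in\mathbb V_\Phi(R)$ satisfies
$$\|\mathcal X-\mathcal Y\|_F\le\sqrt{19}\,\delta(\mathcal X,r)+\eta\|\mathcal X\|_F.$$

Appendix A proves Theorem 1.

*Remark 2:* The Tucker rank of $\mathcal Y$ cannot be bounded in the same way. A diagonal array with equal diagonal entries has $\delta(\cdot,1)=0$, while all its unfoldings have flat spectra. Our proof therefore uses an unrestricted number of low-rank blocks, arranged so that each slice meets only a few of them.

## V. Failure of Simultaneous Truncation for Higher-Order Tensors

We first construct a family of third-order arrays in which two modes cannot be truncated together. Two choices of parameters give the lower bounds. We then extend these bounds to learned transforms.

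### A. Resistant Arrays

*Definition 4 (Resistant array):* A nonzero array $\mathcal C$ is *$\beta$-resistant* if
$$\langle\mathcal C,\mathcal Y\rangle^2\le\beta R\,\|\mathcal C\|_F^2\|\mathcal Y\|_F^2$$
for every $R\ge1$ and every $\mathcal Y$ whose 1-slices and 2-slices have rank at most $R$. It is *balanced* if its 1-slices have a common Frobenius norm and its 2-slices have a common Frobenius norm.

Suppose that $\mathcal C$ has order three, is $\beta$-resistant, and has side lengths at most $n$. For $d\ge4$, pad with zeros and define $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ by
$$\Phi(\mathcal X)=\mathcal C\otimes\boldsymbol e_1\otimes\cdots\otimes\boldsymbol e_1.\tag{1}$$
For $k\ge3$, each $k$-slice of this array is supported on one row or one column. Restricting any competitor to the subarray occupied by $\mathcal C$ preserves its rank bounds on 1-slices and 2-slices. Hence
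$$\operatorname{rank}_k(\mathcal X)=1\quad(k\ge3),\qquad e_\Phi(\mathcal X,R)\le\beta R.\tag{2}$$

Our arrays have positive integer parameters $s,t,h,q,Q$, with $t+h\le s$ and $q\le\binom sh$. Their three modes are indexed as follows.

1) Mode 1 consists of pairs $(x,J)$, where $x\in[Q]^s$ and $J$ is a collection of $q$ distinct $h$-subsets of $[s]$.
2) Mode 2 consists of pairs $(S,y)$, where $S$ is a $t$-subset of $[s]$ and $y\in[Q]^S$.
3) Mode 3 consists of pairs $(H,z)$, where $H$ is an $h$-subset of $[s]$ and $z\in[Q]^{[s]\setminus H}$.

Call $(J,H,S)$ *admissible* if $H\in J$ and $S\cap H=\emptyset$. Set
$$\mathcal C\big((x,J),(S,y),(H,z)\big)=\mathbf 1\big[(J,H,S)\text{ admissible},\ y=x_S,\ z=x_{-H}\big].\tag{3}$$

The 1-slice at $(H,z)$ factors as
$$\mathbf 1[H\in J,\ x_{-H}=z]\cdot\mathbf 1[S\cap H=\emptyset,\ y=z_S],$$
so it has rank one. Apart from zero rows and columns, the 2-slice at $(x,J)$ is the disjointness matrix
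$$\boldsymbol D_J=\big(\mathbf 1[S\cap H=\emptyset]\big)_{|S|=t,\ H\in J}.$$
Counting the ones in these slices shows that $\mathcal C$ is balanced.

For an array $\mathcal Y$ of the same size, define the fiber
$$\boldsymbol v(x,J,H)=\mathcal Y\big((x,J),:,(H,x_{-H})\big).$$
Let $V(x,H)$ be the span of all mode-2 fibers in the 1-slice of $\mathcal Y$ at $(H,x_{-H})$. Thus $\boldsymbol v(x,J,H)\in V(x,H)$.

*Lemma 1:* Let $\mathcal Y\ne0$ have 1-slices of rank at most $R$. Let $(J,H,S,\mathcal H)$ be a random tuple in which $(J,H,S)$ is a uniform admissible triple and $\mathcal H$ consists of at most $K$ $h$-subsets, each meeting $S$ in at least $g$ elements. Let $x\in[Q]^s$ be uniform and independent of this tuple. Then
$$\frac{\langle\mathcal C,\mathcal Y\rangle^2}{\|\mathcal C\|_F^2\|\mathcal Y\|_F^2}\le\frac{KR}{Q^g}+\Pr\Big[\boldsymbol v(x,J,H)\notin\sum_{H'\in\mathcal H}V(x,H')\Big].$$

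Appendix B proves Lemma 1.

### B. Small Singular Values That Cannot Be Removed

*Theorem 2:* Let $d\ge4$, let $q\ge2$ be an integer, and let $0<\varepsilon\le1$. There is
$$n_0=\exp\!\big(O((q/\varepsilon)^3\log(q/\varepsilon))\big)$$
such that, for every $n\ge n_0$ and every orthogonal $\Phi$, some $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ has the following properties.

1) Its tensor-element rank is $(1,q,1,\ldots,1)$.
2) Every 2-slice $\boldsymbol M$ of $\Phi(\mathcal X)$ satisfies $\sum_{i\ge2}\sigma_i(\boldsymbol M)\le\varepsilon\,\sigma_1(\boldsymbol M)$.
3) For every integer $1\le R\le q$,
$$\frac Rq\le e_\Phi(\mathcal X,R)\le(1+\varepsilon)\frac Rq .$$

Appendix C proves Theorem 2.

*Remark 3:* Properties 1) and 2) give $\delta(\mathcal X,1)\le\varepsilon\|\mathcal X\|_F$. They also place the METNN within a factor $1+\varepsilon$ of the value it would have if all slices had rank one and the same Frobenius norms. Nevertheless, property 3) matches the behavior of a matrix with $q$ equal singular values.

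### C. Growth of the Required Rank

If closeness to rank one is measured only in the Frobenius norm, the required rank can grow much faster with the size.

*Theorem 3:* Let $d\ge4$ and $0<\varepsilon\le1$. Let $s\ge64/\varepsilon^2$ be an integer, and let $n\ge3^s$. For every orthogonal $\Phi$, some $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ satisfies
$$\operatorname{rank}_k(\mathcal X)=1\quad(k\ne2),\qquad\delta_2(\mathcal X,1)\le\varepsilon\|\mathcal X\|_F,\tag{4}$$
and, for every $R\ge1$,
$$e_\Phi(\mathcal X,R)\le4R\,2^{-\varepsilon\sqrt s/8}.$$

Appendix D proves Theorem 3.

Take $s=\lfloor\log_3n\rfloor$, fix $\varepsilon$, and let $n\to\infty$. Retaining any constant fraction of the energy then requires $R\ge\exp(\Omega(\varepsilon\sqrt{\log n}))$.

### D. Learned Transforms

An example that is hard under one transform may be easy under another. To exclude this, we place many copies of a resistant array along the lines of a finite plane.

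*Lemma 2:* Let $\mathcal C$ be a balanced, $\beta$-resistant third-order array, with $\beta\le1$ and side lengths at most $m$, where $m\ge2$. For every $d\ge4$, there is a nonzero $d$th-order array $\mathcal G$, with side lengths at most $m^{13}$, such that:

1) For $k=1,2$, its nonzero $k$-slices are copies of those of $\mathcal C$, up to inserting zero rows and columns.
2) For $k\ge3$, its $k$-slices have rank at most one.
3) For every $R\ge1$, $e^*(\mathcal G,R)\le25R\beta^{1/16}$.

*Theorem 4:* Let $d\ge4$.

1) For $q,\varepsilon,n_0$ as in Theorem 2, there are side lengths $n_1,\ldots,n_d\le n_0^{13}$ such that, for every orthogonal $\Phi$, some tensor of this size has properties 1) and 2) of Theorem 2 and satisfies
$$e^*(\mathcal X,R)\le27R\,q^{-1/16}\quad\text{for all }R\ge1.$$
2) For $s,\varepsilon$ as in Theorem 3, there are side lengths $n_1,\ldots,n_d\le3^{13s}$ such that, for every orthogonal $\Phi$, some tensor of this size satisfies (4) and
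$$e^*(\mathcal X,R)\le28R\,2^{-\varepsilon\sqrt s/128}\quad\text{for all }R\ge1.$$

Appendix E proves Lemma 2 and Theorem 4. Theorems 1 and 4 together give the following dichotomy.

*Corollary 1:* Fix $d\ge3$ and consider this statement: for all $r\ge1$ and $0<\eta<1$, there are $R$ and $\varepsilon>0$, independent of the side lengths and of the orthogonal transform, such that every nonzero $\mathcal X$ satisfies
$$\delta(\mathcal X,r)\le\varepsilon\|\mathcal X\|_F\ \Longrightarrow\ e_\Phi(\mathcal X,R)\ge1-\eta .$$
The statement holds if and only if $d=3$. The same is true with $e^*$ in place of $e_\Phi$.

## VI. Discussion

*1) Role of the order:* Modes 1 and 3 are cyclically adjacent exactly when $d=3$. The arrays (3) show that control of the pairs $(1,2)$ and $(2,3)$ alone is insufficient, even for third-order data. Theorem 1 shows that adding the pair $(3,1)$ is enough. For $d\ge4$, the tensor-element rank does not examine this pair.

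*2) Consequences for modeling:* Our results do not concern the recovery of exactly low-rank tensors studied in [1]. They concern the evidence used to justify such a model. For $d\ge4$, small trailing singular values in every mode do not by themselves certify a good approximation of low tensor-element rank.

*3) Limitations:* The examples are very large and are sparse in the transform domain. We do not claim that typical videos behave like them. Theorem 4 uses unequal side lengths and does not cover general invertible transforms. We do not know whether the growth rate in Theorem 3 is optimal. We have also not determined whether Theorem 1 holds with a polynomial rank bound or without the term $\eta\|\mathcal X\|_F$.

## VII. Conclusion

We determined when small single-mode elt-SVD errors guarantee a good simultaneous approximation at a size-independent rank, under real orthogonal transforms. The guarantee holds in order three. It fails in every higher order, even when all modes but one have rank exactly one and the transforms may be learned again. A natural next question is whether constraining all pairs of modes restores it.

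## Appendix A: Proof of Theorem 1

Work with $\mathcal C=\Phi(\mathcal X)$, normalized so that $\|\mathcal C\|_F=1$, and write $\delta=\delta(\mathcal X,r)$. Set
$$\zeta=\frac{\eta^2}9,\quad M=\frac1\zeta,\quad K=\frac r\zeta,\quad m=\Big\lceil\frac{r^2}{\zeta^3}\Big\rceil,\quad\kappa=\Big\lceil\frac{m^2}\zeta\Big\rceil,\quad N=(\kappa+1)^m .$$

Let $\boldsymbol P_k$ and $\boldsymbol P'_i$ be the orthogonal projections on $\mathbb R^{n_2}$ that perform the rank-$r$ truncations of $\mathcal C(:,:,k)$ and $\mathcal C(i,:,:)$. Denote their diagonal entries by $\lambda_k(j)$ and $\mu_i(j)$. Each diagonal sums to at most $r$. Let $\tilde{\mathcal C}$ be obtained by truncating every $\mathcal C(:,j,:)$ to rank $r$. Then $\|\mathcal C-\tilde{\mathcal C}\|_F\le\delta$ and $\|\tilde{\mathcal C}\|_F\le1$.

*Step 1: Comparing leverage scores.* Let $B=\{(i,j,k):\lambda_k(j)>K\mu_i(j)\}$. By the Cauchy–Schwarz inequality,
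$$\big(\boldsymbol P'_i\,\mathcal C(i,:,k)\big)_j^2\le\mu_i(j)\,\|\mathcal C(i,:,k)\|^2 .$$
The sum of the right side over $B$ is at most $r/K=\zeta$. Consequently,
$$\|\mathbf 1_B\,\mathcal C\|_F\le\delta+\sqrt\zeta .\tag{5}$$

*Step 2: Sampling.* For each $j\in[n_2]$, take an independent unit-rate Poisson process on $(0,\infty)$, and call its points $(j,\tau)$ *labels*. Define the lists
$$L_k=\{(j,\tau):\tau\le MK\lambda_k(j)\},\qquad L'_i=\{(j,\tau):\tau\le MK\mu_i(j)\}.$$
Define $\mathcal Z$ by
$$\mathcal Z(i,:,k)=\sum_{(j,\tau)\in L'_i\cap L_k}\tilde{\mathcal C}(i,j,k)\,\frac{\mathbf 1[\tau\le M\lambda_k(j)]}{M\lambda_k(j)}\,\boldsymbol P_k\boldsymbol e_j .\tag{6}$$

Put $\chi(i,j,k)=\min\{1,K\mu_i(j)/\lambda_k(j)\}$, with $\chi=1$ when $\lambda_k(j)=0$. The number of labels with first coordinate $j$ that contribute to (6) is Poisson with mean $M\lambda_k(j)\chi(i,j,k)$. Since $\|\boldsymbol P_k\boldsymbol e_j\|^2=\lambda_k(j)$, independence gives
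$$\mathbb E\mathcal Z(i,:,k)=\boldsymbol P_k\,(\chi\tilde{\mathcal C})(i,:,k),\qquad\mathbb E\|\mathcal Z-\mathbb E\mathcal Z\|_F^2\le1/M=\zeta,$$
where $\chi\tilde{\mathcal C}$ is the entrywise product. We have $0\le\chi\le1$, and $\chi=1$ outside $B$. By (5),
$$\|\mathcal C-\mathbb E\mathcal Z\|_F\le\delta+\|\mathcal C-\chi\mathcal C\|_F+\|\chi(\mathcal C-\tilde{\mathcal C})\|_F\le3\delta+\sqrt\zeta .$$
Therefore
$$\mathbb E\|\mathcal C-\mathcal Z\|_F^2\le(3\delta+\sqrt\zeta)^2+\zeta .\tag{7}$$
Exchanging modes 1 and 3, with the same labels, gives an array $\mathcal Z'$ that also satisfies (7).

*Step 3: Forming disjoint cells.* Color the labels independently and uniformly with $\kappa$ colors. Call a list *proper* if it has at most $m$ labels and their colors are distinct.

Consider a set of labels $\Lambda$ and color sets $\Gamma',\Gamma$ such that $\Gamma'\cap\Gamma$ is the color set of $\Lambda$. Let $A$ consist of those $i$ for which $L'_i$ is proper, contains $\Lambda$, and has color set $\Gamma'$. Define $D$ likewise from $L_k$ and $\Gamma$. Each nonempty rectangle $A\times D$ is a *cell*.

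For $(i,k)$ in this cell, any common label of $L'_i$ and $L_k$ has its color in $\Gamma'\cap\Gamma$. By properness, it belongs to $\Lambda$. Hence $L'_i\cap L_k=\Lambda$. The pair $(i,k)$ thus determines $(\Lambda,\Gamma',\Gamma)$, so the cells are disjoint.

A cell whose first side contains a given $i$ is determined by $\Gamma$, which has at most $m$ elements. So each $i$, and likewise each $k$, occurs in at most $N$ cells.

Each list has expected size at most $MKr\le\zeta m$. If both lists have size at most $m$, their union contains a repeated color with probability at most $2m^2/\kappa\le2\zeta$. By Markov's inequality, a given pair $(i,k)$ lies outside all cells with probability at most $4\zeta$.

*Step 4: Approximating each cell.* Use the subscript $c$ for restriction to the subarray $A\times[n_2]\times D$ of a cell. By (6), the mode-1 fibers of $\mathcal Z_c$ lie in the sum of the column spaces of $\tilde{\mathcal C}(A,j,:)$ over $(j,\tau)\in\Lambda$. This space $U$ has dimension at most $rm$. Similarly, the mode-3 fibers of $\mathcal Z'_c$ lie in a space $W$ of dimension at most $rm$.

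Project $\mathcal C_c$ onto $U$ in mode 1 and onto $W$ in mode 3, and call the result $\mathcal Y_c$. Its slices in all three directions have rank at most $rm$. The two projections commute, so
$$\|\mathcal C_c-\mathcal Y_c\|_F^2\le\|\mathcal C_c-\mathcal Z_c\|_F^2+\|\mathcal C_c-\mathcal Z'_c\|_F^2 .\tag{8}$$

*Step 5: Limiting the cells for each $j$.* Let $\nu_j(i)$ be the diagonal entries of the projection onto the column space of $\tilde{\mathcal C}(:,j,:)$. Call a cell $A\times D$ *light for $j$* if $\sum_{i\in A}\nu_j(i)<\zeta/N$. These sums total at most $Nr$ over all cells. Hence at most $N^2r/\zeta$ cells are not light for $j$.

Let $E$ be the set of $(i,j,k)$ such that $(i,k)$ lies in a cell that is light for $j$. We have
$$\tilde{\mathcal C}(i,j,k)^2\le\nu_j(i)\,\|\tilde{\mathcal C}(:,j,k)\|^2,$$
and each $k$ occurs in at most $N$ cells. Therefore $\|\mathbf 1_E\tilde{\mathcal C}\|_F^2\le\zeta$, and $\|\mathbf 1_E\mathcal C\|_F\le\delta+\sqrt\zeta$.

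Assemble the arrays $\mathcal Y_c$, and put zeros on $E$ and outside the cells. Call the result $\mathcal Y^\circ$. Within a cell, this only zeroes whole mode-2 indices, so no rank increases. A slice with $i$ or $k$ fixed meets at most $N$ cells. A slice with $j$ fixed retains at most $N^2r/\zeta$ cells. All slices therefore have rank at most $R=\lceil N^2r^2m/\zeta\rceil$, which has the stated order.

Finally, (7) and (8) give
$$\mathbb E\|\mathcal C-\mathcal Y^\circ\|_F^2\le4\zeta+(\delta+\sqrt\zeta)^2+2(3\delta+\sqrt\zeta)^2+2\zeta=19\delta^2+14\delta\sqrt\zeta+9\zeta .$$
This is at most $(\sqrt{19}\,\delta+\eta)^2$. Some outcome meets this bound, and we take $\mathcal Y=\Phi^{-1}(\mathcal Y^\circ)$. ∎

## Appendix B: Proof of Lemma 1

For each admissible $(J,H,S)$ and each $x_{-S}$, form the $Q^t\times Q^t$ matrix
$$\boldsymbol B(x_S,y)=\mathcal Y\big((x,J),(S,y),(H,x_{-H})\big).$$
Different matrices use disjoint entries of $\mathcal Y$, and their diagonals together form the support of $\mathcal C$. Since $|\operatorname{Tr}\boldsymbol B|\le\sqrt{\operatorname{rank}\boldsymbol B}\,\|\boldsymbol B\|_F$,
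$$\langle\mathcal C,\mathcal Y\rangle^2=\Big(\sum_{\boldsymbol B}\operatorname{Tr}\boldsymbol B\Big)^2\le\|\mathcal Y\|_F^2\sum_{\boldsymbol B}\operatorname{rank}\boldsymbol B .$$
Also, $\|\mathcal C\|_F^2$ is $Q^t$ times the number of matrices. It therefore suffices to bound $\mathbb E\operatorname{rank}\boldsymbol B/Q^t$.

Fix $(J,H,S,\mathcal H)$ and $x_{-S}$, and let $x_S$ vary. For $H'\in\mathcal H$, the space $V(x,H')$ depends only on $x_{S\setminus H'}$, so it takes at most $Q^{t-g}$ values. All these spaces together span a space of dimension at most $KRQ^{t-g}$. Row $x_S$ of $\boldsymbol B$ is a fixed coordinate projection of $\boldsymbol v(x,J,H)$. Thus
$$\operatorname{rank}\boldsymbol B\le KRQ^{t-g}+\#\Big\{x_S:\boldsymbol v(x,J,H)\notin\sum_{H'\in\mathcal H}V(x,H')\Big\}.$$
Divide by $Q^t$ and take expectations. ∎

The next two proofs also use the following fact.

**(F)** In a finite list of vectors spanning at most $R$ dimensions, at most $R$ members lie outside the span of the other members.

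Indeed, such members are linearly independent.

## Appendix C: Proof of Theorem 2

Use (3) with the given $q$ and
$$h=1,\quad u=\lceil2q/\varepsilon\rceil,\quad t=u(q-1),\quad Q=\lceil2qt/\varepsilon\rceil,\quad s=t+1+\lceil qt/\varepsilon^2\rceil .$$
Identify singletons with elements of $[s]$. All side lengths are at most $n_0=(2Q)^s$, which has the stated order. Define $\mathcal X$ by (1).

*Singular values.* The matrix $\boldsymbol D_J^\top\boldsymbol D_J$ has diagonal entries $a=\binom{s-1}t$ and off-diagonal entries $b=\binom{s-2}t$. Its largest eigenvalue is $a+(q-1)b\ge qb$. The other $q-1$ eigenvalues equal $a-b=bt/(s-t-1)>0$. Hence $\boldsymbol D_J$ has rank $q$, and
$$\frac{\sum_{i\ge2}\sigma_i(\boldsymbol D_J)}{\sigma_1(\boldsymbol D_J)}\le\sqrt{\frac{qt}{s-t-1}}\le\varepsilon .$$
Together with (2), this proves properties 1) and 2).

*Upper bound.* Let $\mathcal Y$ have 1-slices and 2-slices of rank at most $R$. Choose $j\in[s]$ uniformly. Choose independent uniform $(q-1)$-subsets $I_0,\ldots,I_u$ of $[s]\setminus\{j\}$, and put $J_i=I_i\cup\{j\}$. Choose $S$ uniformly among the $t$-subsets of $[s]\setminus\{j\}$ that contain $I_1\cup\cdots\cup I_u$.

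Given $j$, the set $S$ is uniform by symmetry and is independent of $I_0$. So $(J_0,j,S)$ is a uniform admissible triple. We apply Lemma 1 with $\mathcal H$ equal to the singletons of $S$, $K=t$, and $g=1$.

Let $\boldsymbol w_i=\boldsymbol v(x,J_i,j)$ if this vector lies in the span of $\{\boldsymbol v(x,J_i,j'):j'\in I_i\}$, and let $\boldsymbol w_i=0$ otherwise. Then:

- Given $(x,J_0)$, the element $j$ is uniform in $J_0$, and the $q$ vectors $\boldsymbol v(x,J_0,\cdot)$ belong to one 2-slice. By (F), $\boldsymbol w_0\ne\boldsymbol v(x,J_0,j)$ with probability at most $R/q$.
- Given $(x,j)$, the vectors $\boldsymbol w_0,\ldots,\boldsymbol w_u$ are independent and identically distributed in $V(x,j)$. By (F), $\boldsymbol w_0\notin\operatorname{span}(\boldsymbol w_1,\ldots,\boldsymbol w_u)$ with probability at most $R/(u+1)$.
- For $i\ge1$, we have $I_i\subseteq S$, and hence $\boldsymbol w_i\in\sum_{j'\in S}V(x,j')$.

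The bound in Lemma 1 is therefore at most
$$R\Big(\frac tQ+\frac1q+\frac1{u+1}\Big)\le(1+\varepsilon)\frac Rq .$$
Thus $\mathcal C$ is $(1+\varepsilon)/q$-resistant, and (2) gives the upper bound in property 3).

*Lower bound.* Each 2-slice of $\mathcal C$ has $q$ nonzero mode-2 fibers of equal norm. Keep $R$ of them and set the rest to zero. The 2-slices now have rank at most $R$. After the embedding (1), all other slices still have rank at most one. Exactly the fraction $R/q$ of the energy is retained. ∎

## Appendix D: Proof of Theorem 3

Use (3) with
$$u=\lfloor\varepsilon\sqrt s/8\rfloor\ge1,\qquad t=h=8u,\qquad Q=2,\qquad q=\binom st .$$
There is only one collection $J$, and $2t\le s$. The side lengths $2^s$, $\binom st2^t$, and $\binom st2^{s-t}$ are all at most $3^s$. Define $\mathcal X$ by (1).

The fraction $\omega$ of zero entries in $\boldsymbol D_J$ is the probability that two uniform $t$-subsets intersect. Hence $\omega\le t^2/s\le\varepsilon^2$. Approximating $\boldsymbol D_J$ by the constant matrix with entries $1-\omega$ gives relative squared error $\omega$. Together with (2), this proves (4).

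By Hoeffding's inequality, a Hamming ball of radius $t/4$ contains at most the fraction $e^{-t/8}=e^{-u}$ of $\{0,1\}^t$. Greedy selection therefore gives $2^u$ words at pairwise distance at least $2u$.

Choose a uniform injection $\pi:[t]\times\{0,1\}\to[s]$. For each selected word $c$, put $H_c=\{\pi(i,c_i):i\in[t]\}$. Now choose one selected word $c$ uniformly, and set
$$H=H_c,\qquad S=\{\pi(i,1-c_i):i\in[t]\},\qquad\mathcal H=\{H_{c'}:c'\ne c\}.$$
The pair $(H,S)$ is uniform among disjoint pairs. Moreover, $|H_{c'}\cap S|$ is the distance between $c'$ and $c$. Lemma 1 thus applies with $K=2^u$ and $g=2u$.

Let $\mathcal Y$ have 1-slices and 2-slices of rank at most $R$. Given $(x,\pi)$, the $2^u$ vectors $\boldsymbol v(x,J,H_{c'})$ belong to one 2-slice. By (F), the probability in Lemma 1 is at most $R2^{-u}$. The other term also equals $R2^{-u}$. Hence $\mathcal C$ is $2^{1-u}$-resistant. Since $2^{1-u}\le4\cdot2^{-\varepsilon\sqrt s/8}$, the theorem follows from (2). ∎

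## Appendix E: Proofs of Lemma 2 and Theorem 4

*Step 1: Construction.* First let $d=4$, and let $\mathcal C$ have size $n_1\times n_2\times n_3$. Choose a prime $p$ with $m^5\le p\le2m^5$. Identify $[n_1]$ and $[n_3]$ with disjoint subsets $I$ and $I'$ of $\mathbb F_p$. Index the four modes by

- points $P\in I\times\mathbb F_p$;
- pairs $(\ell,j)$, where $\ell$ is a nonvertical line of $\mathbb F_p^2$ and $j\in[n_2]$;
- points $P'\in I'\times\mathbb F_p$;
- slopes $c\in\mathbb F_p$.

If $P$ and $P'$ have first coordinates $i$ and $k$, set
$$\mathcal G\big(P,(\ell,j),P',c\big)=\mathcal C(i,j,k)\,\mathbf 1[P,P'\in\ell\text{ and }\ell\text{ has slope }c].$$
All side lengths are at most $4m^{11}\le m^{13}$. A point and a slope determine one line, which gives property 1). The mode-2 index determines $c$, which gives property 2).

The array $\mathcal G$ consists of $p^2$ copies of $\mathcal C$ in disjoint subarrays. Apply Definition 4 to each copy and then use the Cauchy–Schwarz inequality. This shows that $\mathcal G$ is $\beta$-resistant.

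For $d>4$, append factors $\boldsymbol e_1\in\mathbb R^p$. Properties 1) and 2) persist. Under any orthogonal transforms, the extra factors remain unit vectors. Fixing their indices and using the Cauchy–Schwarz inequality reduces property 3) to the fourth-order estimate below, which uses only 1-slices and 2-slices.

For that estimate, rescale $\mathcal C$ so that $\|\mathcal G\|_F=1$, and put $\theta=\beta^{1/32}$. A transform in mode 2 changes no rank of a 1-slice or 2-slice. It therefore suffices to prove
$$|\langle\mathcal G\times_1\boldsymbol A\times_3\boldsymbol B\times_4\boldsymbol D,\ \mathcal Y\rangle|\le5\theta\sqrt R\tag{9}$$
for orthogonal $\boldsymbol A,\boldsymbol B,\boldsymbol D$ and every unit-norm $\mathcal Y$ whose 1-slices and 2-slices have rank at most $R$.

Taking $\mathcal Y=\mathcal C$ and $R=m$ in Definition 4 shows that $\beta\ge1/m$. Hence
$$m^2p^{-1/2}\le m^{-1/2}\le\beta^{1/2}\le\theta^4.\tag{10}$$

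*Step 2: Matrices with small entries.* Let $\alpha$ be the common Frobenius norm of the 2-slices of $\mathcal C$, so that $n_1p^2\alpha^2=1$. If $\mathcal W$ has 2-slices of rank at most $R'$, then for any array $\mathcal F$,
$$|\langle\mathcal F,\mathcal W\rangle|\le\sqrt{R'}\,\|\mathcal W\|_F\Big(\sum_{\text{2-slices }\boldsymbol M\text{ of }\mathcal F}\|\boldsymbol M\|^2\Big)^{1/2}.\tag{11}$$

Let $\boldsymbol E$ be a square matrix whose rows have norm at most one and whose entries have absolute value at most $\rho$. For such $\mathcal W$, we claim that
$$|\langle\mathcal G\times_1\boldsymbol E\times_4\boldsymbol D,\mathcal W\rangle|\le\rho\sqrt{2R'}\,\|\mathcal W\|_F\qquad\text{if }\rho\ge\theta^2,\tag{12}$$
$$|\langle\mathcal G\times_4\boldsymbol E,\mathcal W\rangle|\le\rho\sqrt{R'}\,\|\mathcal W\|_F .\tag{13}$$

To prove (12), fix a row $\boldsymbol a$ of $\boldsymbol E$ and put $\boldsymbol N_c=\sum_Pa_P\,\mathcal G(P,:,:,c)$. This matrix is block diagonal, with one block for each line $\ell$ of slope $c$. That block has spectral norm at most $\alpha\sum_{P\in\ell}|a_P|$.

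Let $\gamma_c$ be the largest value of $|a_Pa_{\tilde P}|$ over distinct mode-1 points on a common line of slope $c$, or zero if there are no such points. In the expansion of $(\sum_{P\in\ell}|a_P|)^2$, the square of a largest entry is at most $\rho^2$, and every other term is at most $\gamma_c$. Therefore
$$\|\boldsymbol N_c\|^2\le\alpha^2(\rho^2+m^2\gamma_c).$$
Two distinct points determine at most one slope, so $\sum_c\gamma_c^2\le\|\boldsymbol a\|^4\le1$. Thus $\sum_c\gamma_c\le\sqrt p$, and (10) gives
$$\sum_c\|\boldsymbol N_c\|^2\le2\alpha^2p\rho^2 .$$

The matrices $\boldsymbol N_c$ occupy disjoint rows. Hence the 2-slice $\sum_c\boldsymbol D(c',c)\boldsymbol N_c$ has squared spectral norm at most $\sum_c\boldsymbol D(c',c)^2\|\boldsymbol N_c\|^2$. Summing over $c'$ and over the $n_1p$ rows of $\boldsymbol E$ gives at most $2\rho^2$. Now (11) proves (12). By symmetry, (12) also holds with mode 3 in place of mode 1 and 1-slices in place of 2-slices.

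To prove (13), fix $P$. Distinct lines through $P$ share no mode-3 point. So the matrices $\mathcal G(P,:,:,c)$ occupy disjoint rows and disjoint columns as $c$ varies. Each of the $n_1p^2$ 2-slices of $\mathcal G\times_4\boldsymbol E$ therefore has spectral norm at most $\rho\alpha$, and (11) applies.

*Step 3: Splitting the transforms.* For an orthogonal matrix $\boldsymbol T$ and a threshold $\rho$, write $\boldsymbol T=\boldsymbol T^++\boldsymbol T^-$, where $\boldsymbol T^+$ keeps the entries larger than $\rho$ in absolute value. Every row and column of $\boldsymbol T^+$ has at most $\rho^{-2}$ nonzero entries and absolute sum at most $\rho^{-1}$. In particular, $\|\boldsymbol T^+\|\le\rho^{-1}$. The matrix $\boldsymbol T^-$ satisfies the assumptions on $\boldsymbol E$.

Split $\boldsymbol A,\boldsymbol B,\boldsymbol D$ at the thresholds $\theta,\theta^2,\theta^5$, respectively. The inner product in (9) becomes the sum of the four terms in Table II. In each term, move the indicated matrices onto $\mathcal Y$ by transposition, and call the result $\mathcal W$. A matrix acting within a slice does not increase its rank. A matrix that combines at most $L$ slices multiplies the rank bound by at most $L$.

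**TABLE II. The four terms of (9)**

| Term | Matrices moved | Bound on $\Vert\mathcal W\Vert_F$ | Slice ranks of $\mathcal W$ | Estimate used | Bound |
|---|---|---|---|---|---|
| $(\boldsymbol A^-,\boldsymbol B,\boldsymbol D)$ | $\boldsymbol B$ | $1$ | 2-slices: $\le R$ | (12), $\rho=\theta$ | $\theta\sqrt{2R}$ |
| $(\boldsymbol A^+,\boldsymbol B^-,\boldsymbol D)$ | $\boldsymbol A^+$ | $\theta^{-1}$ | 1-slices: $\le R$ | (12) in mode 3, $\rho=\theta^2$ | $\theta\sqrt{2R}$ |
| $(\boldsymbol A^+,\boldsymbol B^+,\boldsymbol D^-)$ | $\boldsymbol A^+,\boldsymbol B^+$ | $\theta^{-3}$ | 2-slices: $\le R\theta^{-2}$ | (13), $\rho=\theta^5$ | $\theta\sqrt R$ |
| $(\boldsymbol A^+,\boldsymbol B^+,\boldsymbol D^+)$ | All three | $\theta^{-8}$ | Both: $\le R\theta^{-14}$ | Resistance, $\sqrt\beta=\theta^{16}$ | $\theta\sqrt R$ |

The bounds sum to $(2+2\sqrt2)\theta\sqrt R<5\theta\sqrt R$. This proves (9), and squaring gives property 3) of Lemma 2. ∎

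*Proof of Theorem 4.* Apply Lemma 2 to the balanced arrays of Appendices C and D, with
$$(m,\beta)=\big(n_0,(1+\varepsilon)/q\big)\qquad\text{and}\qquad(m,\beta)=\big(3^s,2^{1-u}\big),$$
respectively. Set $\mathcal X=\Phi^{-1}(\mathcal G)$. Properties 1) and 2) of Lemma 2 preserve the required ranks and singular values. Also $e^*(\mathcal X,R)=e^*(\mathcal G,R)$, because orthogonal transforms form a group. The stated constants follow from $25\cdot2^{1/16}<27$ and $25\cdot4^{1/16}<28$. ∎
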